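# A sharp trade-off for expansions of principal component projections without an eigenvalue gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic expansions of functional principal component projections require a gap after the last retained eigenvalue. We find the cost of removing this gap when the estimator may follow any one of $L$ linear expansions, called branches. We consider Gaussian data, a fixed rank $J$, and covariance operators lying below a trace-class envelope, whose $J$th eigenvalue is bounded below and can have multiplicity up to $d>J$. Let $D=d(d+1)/2$ and $d\le L\le D$. A root-$N$ expansion with $L$ branches and excess reconstruction error $\epsilon_N\to0$, both uniform over the class, exists if and only if $\epsilon_N\gg N^{-(L-1)/(2(D-1))}$. Fewer than $d$ branches are impossible, except that $L=d-1$ is left open when $J$ and $d$ are both even.

*Keywords:* Functional data analysis; Repeated eigenvalues; Principal components; Stochastic expansion; Lower bounds

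## 1. Introduction

Functional principal component analysis (FPCA) reduces a sample of curves to its projection on a few eigenfunctions of the covariance operator. Inference after this reduction usually rests on a stochastic expansion, which writes the estimation error as a linear function of the error in the sample covariance plus a negligible remainder. Such expansions need some separation among the eigenvalues.

The asymptotic theory of FPCA goes back to Dauxois et al. (1982), and Hall and Hosseini-Nasab (2006) expanded individual eigenfunctions when the eigenvalues are distinct. Following Reimherr (2015), Petrovich and Reimherr (2017) showed that the projection on the first $J$ eigenfunctions has an expansion, and is asymptotically normal, with only the gap $\lambda_J>\lambda_{J+1}$. Refined bounds involving such gaps are given by Koltchinskii and Lounici (2017) and Jirak and Wahl (2023). Without the gap, the sample projection still has small excess reconstruction error (Reiß and Wahl, 2020), but its normal approximation breaks down (Anderson, 1963; Paindaveine et al., 2020).

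We ask whether some other estimator can dispense with this last gap. At a tie many projections are equally good, so an estimator may choose among them, and it may also give up a little reconstruction error. A single expansion cannot hold uniformly, so we allow $L$ of them. For fixed $J$, Gaussian data and the class described in Section 2, our main theorem is a necessary and sufficient condition linking $L$, the rate of the expansion and the excess error. It applies to every $L$ at least as large as the maximal multiplicity $d$. The lower bound covers all estimators, and the matching construction needs only uniform tightness of the normalized sample covariance error.

The closest work concerns list replicability, where an estimator must return one of $L$ points determined by the population (Dixon et al., 2023; Chase et al., 2023). Dixon et al. show that $n$ Bernoulli means require lists of size exactly $n+1$, and Chen et al. (2026) bound the sample cost of such lists. Our endpoint $L=D$ is the counterpart of the value $n+1$. The main subject here is the range $L<D$, which opens up once each point of the list is allowed ordinary sampling fluctuations. We know of no earlier rate in this range. Ellis (2013) proves that plane-fitting methods must have singularities, but does not study their sampling distributions. Borrowed techniques are credited where they are used.

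## 2. Background

Let $\mathcal H$ be a real separable Hilbert space. Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|\cdot\|_{op}$ for the operator norm and $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$ for ordered eigenvalues.

Fix a trace-class operator $\Gamma=\sum_i\gamma_i\,e_i\otimes e_i$, where $\{e_i\}$ is an orthonormal basis and $\gamma_1\ge\gamma_2\ge\cdots\ge0$. Fix also integers $1\le J<d$ and a level $\tau$ with $\gamma_d>\tau>\gamma_{d+1}$, where $\gamma_{d+1}=0$ if $\dim\mathcal H=d$. Our parameter space is

$$\mathcal C=\{C:\ 0\preceq C\preceq\Gamma,\ \lambda_J(C)\ge\tau\}.$$

No gap is imposed. The number $d$ is the largest multiplicity that $\lambda_J(C)$ can have in $\mathcal C$. Put $D=d(d+1)/2$.

An estimator $\tilde P_N$ is a possibly randomized function of $X_1,\dots,X_N$ whose values are orthogonal projections of rank $J$. The excess reconstruction error of such a projection is

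$$\mathcal E_C(P)=\sum_{j\le J}\lambda_j(C)-\operatorname{tr}(CP),$$

which is well defined at ties. We say that $\tilde P_N$ has *excess error* $\epsilon_N>0$ if

$$\sup_{C\in\mathcal C}\mathbb P_C\{\mathcal E_C(\tilde P_N)>\epsilon_N\}\to0.$$

Let $\hat C$ be the sample covariance operator and $Z_N=\sqrt N(\hat C-C)$.

**Definition 2.1.** The estimator has an *$L$-branch expansion at rate $\rho_N$* if there is $B<\infty$ with the following property. For every $N$ and $C\in\mathcal C$ there are nonrandom rank-$J$ projections $P_a$ and linear maps $R_a:\mathcal S\to\mathcal S$ of norm at most $B$, for $0\le a<L$, such that

$$\Delta_N(C)=\min_{a}\big\|\rho_N^{-1}(\tilde P_N-P_a)-R_aZ_N\big\|\to0$$

in probability, uniformly over $\mathcal C$.

The $P_a$ and $R_a$ may depend on $N$ and $C$ in any way. For fixed $C$ with a gap, the expansion of Petrovich and Reimherr (2017) has this form with $L=1$ and $\rho_N=N^{-1/2}$.

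## 3. Theoretical results

We use two assumptions on the data.

**Assumption 3.1.** Under $\mathbb P_C$ the $X_i$ are i.i.d. $N(0,C)$, and $\hat C=N^{-1}\sum_iX_i\otimes X_i$.

**Assumption 3.2.** $\|Z_N\|=O_p(1)$ uniformly over $C\in\mathcal C$.

The first implies the second, since it gives $E\|Z_N\|^2\le2(\operatorname{tr}\Gamma)^2$. The second is a uniform version of the tightness assumption of Petrovich and Reimherr, and it allows dependent and non-Gaussian data.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $L\ge d$, $\epsilon_N\to0$ and $N^{-1/2}\le\rho_N\to0$. There is an estimator with excess error $\epsilon_N$ and an $L$-branch expansion at rate $\rho_N$ if and only if*

$$(\sqrt N\,\epsilon_N)^{D-1}\,\rho_N^{\,D-\min(L,D)}\longrightarrow\infty.\tag{3.1}$$

*The condition is sufficient under Assumption 3.2 alone.*

Taking $\rho_N=N^{-1/2}$ gives the cost of keeping the classical rate.

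**Corollary 3.1.** *Let Assumption 3.1 hold and $d\le L\le D$. A root-$N$ expansion with $L$ branches is compatible with excess error $\epsilon_N\to0$ if and only if*

$$N^{\frac{L-1}{2(D-1)}}\,\epsilon_N\to\infty.$$

With $d$ branches the threshold is $N^{-1/(d+2)}$. Each further branch improves it by the same power of $N$, until it reaches the optimal order $N^{-1/2}$ at $L=D$. For example, when $d=3$ the thresholds for $L=3,4,5,6$ are $N^{-1/5}$, $N^{-3/10}$, $N^{-2/5}$ and $N^{-1/2}$. The exponents do not depend on $J$.

Our estimator selects its branch at random, with probabilities that vary slowly with the data. It is therefore asymptotically a mixture of at most $L$ normal laws, which may be degenerate.

**Corollary 3.2.** *Let $L,\epsilon_N,\rho_N$ be as in Theorem 3.1, and let Assumption 3.2 and (3.1) hold. Let $\hat a$ be the branch selected by the estimator of Section 4.3. Suppose that $Z_N\xrightarrow{d}Z$, with $Z$ Gaussian, along a sequence $C_N\in\mathcal C$. Then there are random labels $a_N^*$, independent of $Z$, such that the bounded Lipschitz distance between the laws of*

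$$\big(\hat a,\ \rho_N^{-1}(\tilde P_N-P_{\hat a})\big)\quad\text{and}\quad\big(a_N^*,\ R_{a_N^*}Z\big)$$

*tends to zero.*

A finite-sample bound shows that the restriction $L\ge d$ is essentially forced. Let $d_*=d-1$ if $J$ and $d$ are both even, and $d_*=d$ otherwise. Put $\kappa=(\gamma_d-\tau)/2$.

**Theorem 3.2.** *Let Assumption 3.1 hold. For every $N$ and every estimator there is $C\in\mathcal C$ such that, for all rank-$J$ projections $P$ and all $\rho\ge0$,*

$$\mathbb P_C\big\{\mathcal E_C(\tilde P_N)\le\kappa/4,\ \|\tilde P_N-P\|\le\rho\big\}\le\frac1{d_*}+3d_*^2\rho^2.$$

*Consequently, if $L<d_*$, no estimator with excess error $\epsilon_N\to0$ has an $L$-branch expansion at any rate $\rho_N\to0$.*

The two theorems cover every $L$ except $L=d-1$ when $J$ and $d$ are both even, which we have not settled. Throughout, $J$ and $d$ are fixed. The estimator uses $\Gamma$ and $\tau$, and is meant to establish sharpness rather than for practical use.

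## 4. Proofs

Let $A_l$ be the projection on $\operatorname{span}(e_1,\dots,e_l)$, with $A_0=0$, and let $V$ be the range of $A_d$. Let $\mathcal T\subset\mathcal S$ be the space of traceless self-adjoint operators on $V$, and let $\theta$ be the orthogonal projection onto $\mathcal T$. Put

$$n=\dim\mathcal T=D-1,\qquad k=\min(L,D)-1.$$

For $H\in\mathcal T$, let $\sigma(H)$ be the sum of its $J$ largest eigenvalues on $V$. The letter $c$ denotes positive constants, which may change between occurrences and do not depend on $N$ or $C$.

Put $b=(\gamma_d+\tau)/2$. If $J<m\le d$ and $H$ is self-adjoint on the range of $A_m$ with $\|H\|_{op}\le\kappa$, then $bA_m+H\in\mathcal C$, and its nonzero eigenvalues lie in $[\tau,\gamma_d]$. For two such operators $C,C'$ with the same $m$, the Kullback–Leibler divergence between the Gaussian samples is at most $cN\|C-C'\|^2$. Hence, within such a family, $\mathbb P_C$ is continuous in total variation for fixed $N$, and every event $\mathcal A$ satisfies

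$$\mathbb P_{C'}(\mathcal A)\log\frac1{\mathbb P_C(\mathcal A)}\le cN\|C-C'\|^2+\log2.\tag{4.1}$$

### 4.1. Necessity in Theorem 3.1

Near a $d$-fold tie, the mean of an accurate estimator must sweep out an $n$-dimensional ball. Over a neighborhood of radius $N^{-1/2}$, however, it stays close to a $k$-dimensional simplex. We make this precise and compare volumes.

Let $4c_0=\min\{\sigma(H):H\in\mathcal T,\ \|H\|=1\}$, which is positive because $J<d$. For $H$ in the unit ball of $\mathcal T$, put $C_H=bA_d+(\epsilon_N/c_0)H$. This belongs to $\mathcal C$ for large $N$. Since $\operatorname{tr}(A_dP)\le J$,

$$\mathcal E_{C_H}(P)\ge(\epsilon_N/c_0)\{\sigma(H)-\langle H,\theta P\rangle\}.$$

Therefore

$$\|H\|=1\ \text{ and }\ \mathcal E_{C_H}(P)\le2\epsilon_N\quad\Longrightarrow\quad\langle H,\theta P\rangle\ge2c_0.\tag{4.2}$$

In particular, no projection has excess at most $\epsilon_N$ at both $C_H$ and $C_{-H}$ when $\|H\|=1$. If $\sqrt N\epsilon_N$ were bounded along a subsequence, this would contradict (4.1). Thus $\sqrt N\epsilon_N\to\infty$, which is (3.1) when $L\ge D$.

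Now let $L<D$, so that $1\le k<n$. Assume without loss of generality that $B\ge1$, and fix a large $K\ge1$. Put $\delta=c_0K/(\sqrt N\epsilon_N)$, which tends to zero. Choose a maximal $\delta$-separated subset $\{H_\alpha\}$ of the unit ball. It has at most $(3/\delta)^n$ points, and any $H$ is within $2\delta$ of at most $5^n$ of them. Let $\mathcal A_\alpha$ be the set of rank-$J$ projections within $4BK\rho_N$ of one of the $L$ centers attached to $C_{H_\alpha}$.

Suppose $\|H-H_\alpha\|\le2\delta$. Then $\|C_H-C_{H_\alpha}\|\le2K/\sqrt N$. By (4.1), the event $\Delta_N(C_{H_\alpha})>1$ has probability $o(1)$ under $C_H$, uniformly in $H$ and $\alpha$. Also $\sqrt N\|\hat C-C_{H_\alpha}\|\le3K$, except on an event of probability at most $2(\operatorname{tr}\Gamma)^2/K^2$. Hence

$$\mathbb P_{C_H}(\tilde P_N\notin\mathcal A_\alpha)\le2(\operatorname{tr}\Gamma)^2/K^2+o(1).\tag{4.3}$$

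Let $\varphi(u)=\min\{1,(2-u)_+\}$, and define

$$\chi_H(P)=\varphi\Big(\frac{\mathcal E_{C_H}(P)}{\epsilon_N}\Big)\prod_\alpha\Big[1-\varphi\Big(\frac{\|H-H_\alpha\|}{\delta}\Big)\mathbf 1\{P\notin\mathcal A_\alpha\}\Big].$$

For $K$ large and then $N$ large, (4.3) gives $E_{C_H}\chi_H(\tilde P_N)\ge1/2$ for every $H$. So

$$\Phi(H)=\frac{E_{C_H}[\chi_H(\tilde P_N)\,\theta\tilde P_N]}{E_{C_H}\chi_H(\tilde P_N)}$$

is a continuous map from the unit ball into $\mathcal T$. By (4.2), $\langle H,\Phi(H)\rangle\ge2c_0$ on the unit sphere. For $\|z\|\le c_0$, the vector field $\Phi-z$ thus points outward on the sphere, and it has a zero by Brouwer's theorem. The image of $\Phi$ therefore contains the ball of radius $c_0$.

If $\|H-H_\alpha\|\le\delta$, then $\chi_H$ vanishes outside $\mathcal A_\alpha$. So $\Phi(H)$ lies within $4BK\rho_N$ of a $k$-dimensional affine space that depends only on $\alpha$. Such a neighborhood meets the ball of radius $c_0$ in volume at most $c(K\rho_N)^{n-k}$. Summing over $\alpha$ gives

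$$1\le c\,(\sqrt N\epsilon_N/K)^n(K\rho_N)^{n-k},$$

with $c$ independent of $K$. Thus $\liminf(\sqrt N\epsilon_N)^n\rho_N^{n-k}\ge K^k/c$. Letting $K\to\infty$ proves (3.1). ∎

### 4.2. A rounding scheme

To match the volume bound, we approximate the identity on $\mathbb R^n$ by $k+1$ partially defined maps with very small local Lipschitz constants. The same scheme must also round a prescribed function $w$, which will be used to break ties. In this subsection $|\cdot|$ is the maximum norm, and distances refer to it.

**Proposition 4.1.** *Let $1\le k\le n$, let $w:\mathbb R^n\to\mathbb R^k$ be Lipschitz, and let $0<\eta<1$. There are constants $c,t_0\ge1$ such that, for every $t\ge t_0$, there are open sets $O_0,\dots,O_k\subset\mathbb R^n$ and maps $\xi_a:O_a\to\mathbb R^n$ and $\hat w_a:O_a\to\mathbb R^k$ with these properties:*

*(a) every open ball of radius $t^{-(n-k)}/c$ lies in some $O_a$;*

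*(b) $|\xi_a(x)-x|\le\eta$ and $|\hat w_a(x)-w(x)|\le\eta$ on $O_a$;*

*(c) $\xi_a$ is locally $ct^{-k}$-Lipschitz, and $\hat w_a$ is locally constant.*

The components of $O_a$ are thin and highly folded, so that $\xi_a$ can move slowly along them and still stay near the identity. Folding to gain length is an old idea, found in Shannon's (1949) analog modulation and Nash's (1954) embedding theorem. The shifted grids below are standard in dimension theory (Ostrand, 1965).

Adapting a notion of Cheeger and Kleiner (2013), call a continuous map $\pi:\mathbb R^q\to\mathbb R^q$ *$(K,s_0)$-light* if every connected set $Y$ with $\operatorname{diam}\pi(Y)\le s\le s_0$ has $\operatorname{diam}Y\le Ks$. The sawtooth $\operatorname{saw}(u)=\operatorname{dist}(u,2\mathbb Z)$ is $(2,1/2)$-light, since an interval on which it varies by at most $1/2$ contains at most one integer.

**Lemma 4.1.** *Let $\pi$ be $(K,s_0)$-light, let $O\subset\mathbb R^n$ be open, and let $\phi:O\to\mathbb R^q$ be continuous. Suppose $\hat\pi:O\to\mathbb R^q$ is locally $\ell$-Lipschitz and $|\hat\pi-\pi\circ\phi|\le s$, where $0<s\le s_0/6$. Then there is a locally $(6q3^qK\ell)$-Lipschitz map $\hat\phi:O\to\mathbb R^q$ with $|\hat\phi-\phi|\le6Ks$.*

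**Proof.** The functions $\psi_z(u)=\prod_i(1-|u_i-z_i|/s)_+$, for $z\in s\mathbb Z^q$, form a partition of unity, and each is $(q/s)$-Lipschitz. The components of $\Omega_z=\{u:|\pi(u)-z|<3s\}$ are open and have diameter at most $6Ks$. Choose a point in each component, and let $o_z(u)$ be the point chosen in the component containing $u$. Set

$$\hat\phi(x)=\sum_z\psi_z(\hat\pi(x))\,o_z(\phi(x)),$$

omitting terms of zero weight.

Near a given $x_0$, only those $z$ with $|\hat\pi(x_0)-z|\le s$ contribute, and there are at most $3^q$ of them. For each, $\phi(x_0)\in\Omega_z$. So $o_z(\phi(x))$ is constant near $x_0$ and lies within $6Ks$ of $\phi(x_0)$. Both claims follow on subtracting $\phi(x_0)$ from every $o_z$ in the sum. ∎

**Proof of Proposition 4.1.** Put $r=n-k$ and write $x=(u,v)\in\mathbb R^k\times\mathbb R^r$. Constants in this proof do not depend on $t$.

*Step 1: making $w$ part of a light map.* Let $\ell$ be the Lipschitz constant of $w$, and put $\nu=2(\ell+1)/\eta$. Define

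$$y_{i,0}(x)=w_i(x)+\tfrac\eta2\operatorname{saw}(\nu u_i),\qquad\pi(x)=(y_{1,0}(x),\dots,y_{k,0}(x),v).$$

Call a slab the product of $\mathbb R^r$ with a closed cube of the grid $\nu^{-1}\mathbb Z^k$. On each slab, $|\pi(x)-\pi(x')|\ge|x-x'|$. This is clear if $|x-x'|=|v-v'|$. Otherwise $|x-x'|=|u-u'|$, and one of the first $k$ coordinates of $\pi$ changes by at least $(\ell+1)|x-x'|-\ell|x-x'|$.

Let $Y$ be connected with $\operatorname{diam}\pi(Y)\le s$, and let $x\in Y$. The set $I=\{|x'-x|:x'\in Y\}$ is an interval containing $0$. The open ball of radius $1/\nu$ about $x$ meets at most $3^k$ slabs, and the part of $Y$ in each has diameter at most $s$. So $I\cap[0,1/\nu)$ has length at most $3^ks$. When $3^ks<1/\nu$, this forces $\sup I\le3^ks$. Thus $\pi$ is $(K,s_0)$-light with $K=2\cdot3^k$ and $s_0=1/(K\nu)$.

From now on fix $s=\min\{s_0/6,\eta/(6K)\}$, $\beta_j=100^{-j}s$ and $t_0=50/\beta_r$.

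*Step 2: folding.* For $1\le j\le r$ and $1\le i\le k$, define recursively

$$y_{k+1,j-1}=t^{j-1}v_j,\qquad y_{i,j}=y_{i,j-1}+\beta_j\operatorname{saw}(t\,y_{i+1,j-1}).\tag{4.4}$$

By induction on $j$, each $y_{i,j}$ is $ct^j$-Lipschitz.

*Step 3: rounding.* For $0\le a\le k$, let $\mathbb Z_a=\beta_{r+1}(\mathbb Z+a/(k+1))$ and

$$O_a=\{x:\ y_{i,r}(x)\notin\mathbb Z_a\text{ for all }i\le k\}.$$

A real number is at distance less than $\beta_{r+1}/(2k+2)$ from at most one of these $k+1$ grids. So at each $x$, some grid is at least that far from all $k$ numbers $y_{i,r}(x)$. Since these functions are $ct^r$-Lipschitz, (a) follows.

On $O_a$, let $\hat w_{a,i}$ be the largest point of $\mathbb Z_a$ below $y_{i,r}$. It is locally constant, and

$$|\hat w_{a,i}-y_{i,j}|\le\beta_{j+1}+\dots+\beta_{r+1}\le\beta_j/50,\qquad0\le j\le r.\tag{4.5}$$

Taking $j=0$ gives $|\hat w_a-w|\le s/50+\eta/2\le\eta$.

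*Step 4: recovering $v$ slowly.* Fix $a$ and $1\le j\le r$. We construct functions $\hat y_1,\dots,\hat y_{k+1}$ on $O_a$ such that

$$|\hat y_i-y_{i,j-1}|\le\beta_j/50,\qquad\hat y_i\text{ is locally }ct^{\,j-i}\text{-Lipschitz}.$$

Start with $\hat y_1=y_{1,j-1}$. Given $\hat y_i$ with $i\le k$, (4.4) and (4.5) show that $(\hat w_{a,i}-\hat y_i)/\beta_j$ is within $1/25$ of $\operatorname{saw}(t\,y_{i+1,j-1})$. This function is locally $ct^{j-i}$-Lipschitz, because $\hat w_{a,i}$ is locally constant.

Lemma 4.1, applied to the sawtooth, gives a locally $ct^{j-i}$-Lipschitz function within $1$ of $t\,y_{i+1,j-1}$. Divide it by $t$ to obtain $\hat y_{i+1}$. The error is at most $1/t\le\beta_j/50$, so the induction continues.

At the end, $\hat v_j=t^{1-j}\hat y_{k+1}$ is within $s$ of $v_j$ and is locally $ct^{-k}$-Lipschitz.

*Step 5: recovering $x$.* The map $(\hat w_a,\hat v_1,\dots,\hat v_r)$ is within $s$ of $\pi$ on $O_a$ and is locally $ct^{-k}$-Lipschitz. Apply Lemma 4.1 to $\pi$, with $\phi(x)=x$. The resulting map $\xi_a$ is locally $ct^{-k}$-Lipschitz and satisfies $|\xi_a(x)-x|\le6Ks\le\eta$. ∎

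### 4.3. Sufficiency in Theorem 3.1, and the corollaries

*Step 1: breaking ties.* Identify $\mathcal T$ isometrically with $\mathbb R^n$. For $x\in\mathcal T$ and $0\le l<d$, let

$$g_l(x)=\lambda_J(x+A_l)-\lambda_{J+1}(x+A_l),$$

with eigenvalues taken on $V$. Each $g_l$ is $2$-Lipschitz. Since $A_{l+1}-A_l$ has rank one, interlacing gives $\lambda_J(x+A_l)\ge\lambda_{J+1}(x+A_{l+1})$. Telescoping yields

$$\sum_{l=0}^{d-1}g_l(x)\ge\lambda_{J+1}(x+A_d)-\lambda_{J+1}(x)=1.\tag{4.6}$$

Because $k\ge d-1$, we may apply Proposition 4.1 with

$$w=(g_1,\dots,g_{d-1},0,\dots,0),\qquad\eta=1/(16d\sqrt n).$$

The value of $t$ is chosen in Step 4. For $x\in O_a$, let $l_a(x)$ be the least $l\in\{1,\dots,d-1\}$ with $\hat w_{a,l}(x)\ge1/(2d)$, and let $l_a(x)=0$ if there is none. This index is locally constant, and

$$g_{l_a(x)}(x)\ge1/(4d).$$

In the first case this follows from (b). In the second, $g_l(x)\le3/(4d)$ for all $l\ge1$, and it follows from (4.6).

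*Step 2: smooth branches on $V$.* Let $h=t^{-(n-k)}/c\le1$ be the radius in (a), and let $\delta_a(x)$ be the Euclidean distance from $x$ to the complement of $O_a$. Then $\max_a\delta_a\ge h$.

Convolve $\xi_a$ with a smooth symmetric probability density, scaled to have support in the ball of radius $h/4$. On $O_a^\circ=\{\delta_a>h/4\}$, the result $\bar\xi_a$ satisfies

$$\|\bar\xi_a(x)-x\|\le1/(16d),\qquad\|\bar\xi_a'\|\le ct^{-k},\qquad\|\bar\xi_a''\|\le ct^{-k}/h.$$

The operator $\bar\xi_a(x)+A_{l_a(x)}$ on $V$ therefore has a gap of at least $1/(8d)$ after its $J$th eigenvalue. Let $G_a(x)$ be the projection on its first $J$ eigenvectors.

The first two derivatives of a spectral projection are bounded in terms of the gap and $d$ alone. To see this, use the resolvent formula along a vertical line through the middle of the gap. Hence

$$\|G_a'\|\le ct^{-k},\qquad\|G_a''\|\le ct^{-k}/h.\tag{4.7}$$

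Moreover, $G_a(x)$ maximizes $\langle\bar\xi_a(x)+A_{l_a(x)},\cdot\rangle$ among rank-$J$ projections on $V$. Comparing it with a maximizer of $\langle x',\cdot\rangle$ gives

$$\sigma(x')-\langle x',G_a(x)\rangle\le\sqrt{2J}+J\le3J\qquad\text{whenever }\|x'-x\|\le1/2.\tag{4.8}$$

Let $p_a(x)$, for $0\le a\le k$, be probabilities proportional to $\min\{1,(2\delta_a(x)/h-1)_+\}$. The normalizing sum is at least $1$. So each $p_a$ is $(c/h)$-Lipschitz, and it vanishes unless $\delta_a>h/2$.

*Step 3: from $V$ to $\mathcal H$.* We construct a smooth family of $d$-dimensional subspaces that contain the leading eigenfunctions.

Choose $\tau'\in(\gamma_{d+1},\tau)$. Let $f:\mathbb R\to[0,1]$ be smooth and compactly supported, with $f=0$ below $\tau'$ and $f=1$ on $[\tau,\gamma_1]$. Writing $f(S)$ as a Fourier integral of $e^{iuS}$ shows that $S\mapsto f(S)$ has bounded first and second derivatives in operator norm.

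Put $Q=I-A_d$. For $C\in\mathcal C$ we have $f(C)^2\preceq C/\tau'$, so $\|Qf(C)\|_{op}^2\le\gamma_{d+1}/\tau'<1$. Thus $\|Qf(S)\|_{op}$ stays bounded away from $1$ on a neighborhood $\mathcal N$ of $\mathcal C$ of fixed radius in $\mathcal S$. For $S\in\mathcal N$, define

$$T(S)=(I-Qf(S))^{-1}\big|_V,\qquad W(S)=T(T^*T)^{-1/2},\qquad M(S)=W(S)^*SW(S).$$

Since $A_dT$ is the identity on $V$, we have $T^*T\succeq I$. So $W(S):V\to\mathcal H$ is an isometry, and $W$ and $M$ have bounded first and second derivatives on $\mathcal N$.

If $C\in\mathcal C$ and $Cv=\lambda v$ with $\lambda\ge\tau$, then $(I-Qf(C))v=A_dv\in V$. Hence $v$ lies in the range of $W(C)$, and $M(C)$ has the same $J$ largest eigenvalues as $C$. Put

$$\epsilon=\epsilon_N/(4J),\qquad x(S)=\theta M(S)/\epsilon.$$

For every rank-$J$ projection $G$ on $V$, it follows that

$$\mathcal E_C\big(W(C)GW(C)^*\big)=\epsilon\,\{\sigma(x(C))-\langle x(C),G\rangle\}.\tag{4.9}$$

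*Step 4: the estimator.* Take

$$t=\max\{t_0,(\sqrt N\rho_N\epsilon)^{-1/k}\},\qquad h_N=\epsilon h.$$

Condition (3.1) implies $\sqrt N\epsilon\to\infty$, and also

$$(\sqrt Nh_N)^k\ge c^{-1}\min\{(\sqrt N\epsilon)^k,\ (\sqrt N\epsilon)^n\rho_N^{n-k}\}\to\infty.\tag{4.10}$$

For $S\in\mathcal N$ with $x(S)\in O_a^\circ$, let

$$F_a(S)=W(S)\,G_a(x(S))\,W(S)^*.$$

We have $t^{-k}/\epsilon\le\sqrt N\rho_N$ and $1\le\sqrt N\rho_N$. So (4.7) and the chain rule give, for large $N$,

$$\|F_a'\|\le c\sqrt N\rho_N,\qquad\|F_a''\|\le c\sqrt N\rho_N/h_N.\tag{4.11}$$

If $\hat C\in\mathcal N$, draw $\hat a$ with probabilities $p_a(x(\hat C))$ and set $\tilde P_N=F_{\hat a}(\hat C)$. Otherwise set $\hat a=0$ and return a fixed projection. For $C\in\mathcal C$, define

$$P_a=F_a(C),\qquad R_a=F_a'(C)/(\sqrt N\rho_N)$$

when $x(C)\in O_a^\circ$. For the remaining labels, take any $P_a$ and $R_a=0$. By (4.11), the $R_a$ are uniformly bounded.

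By Assumption 3.2 and (4.10), $\|\hat C-C\|=o_p(h_N)$ uniformly. So, with probability tending to one uniformly, the segment from $C$ to $\hat C$ lies in $\mathcal N$, and its image under $x(\cdot)$ lies within $h/8$ of $x(\hat C)$. Since $\delta_{\hat a}(x(\hat C))>h/2$, that image lies in $O_{\hat a}^\circ$. Taylor's theorem gives

$$\big\|\rho_N^{-1}(\tilde P_N-P_{\hat a})-R_{\hat a}Z_N\big\|\le\frac{c\|Z_N\|^2}{\sqrt Nh_N}=o_p(1).\tag{4.12}$$

This is an expansion with $k+1\le L$ branches.

On the same event, $\tilde P_N$ is within $c\|\hat C-C\|$ of $W(C)G_{\hat a}(x(\hat C))W(C)^*$. By (4.8) and (4.9),

$$\mathcal E_C(\tilde P_N)\le3J\epsilon+c\|Z_N\|/\sqrt N=\tfrac34\epsilon_N+o_p(\epsilon_N).$$

This completes the proof of Theorem 3.1. Corollary 3.1 follows by substitution. ∎

**Proof of Corollary 3.2.** Draw $\hat a$ by inversion from a uniform variable independent of the data. From the same variable, draw $a_N^*$ with probabilities $p_a(x(C_N))$. Then $a_N^*$ is independent of $Z_N$. On the event used in (4.12), the conditional probability that $\hat a\ne a_N^*$ is at most $c\|\hat C-C_N\|/h_N=o_p(1)$. The claim follows from (4.12), the uniform bound on the $R_a$, and $Z_N\xrightarrow{d}Z$. ∎

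### 4.4. Proof of Theorem 3.2

We find a covariance operator at which the angle of the estimator in a certain plane has many vanishing Fourier coefficients. Forcing such coefficients to vanish through an Euler class is an idea from the topological proof of the planar Dvoretzky theorem; see Milman (1988) and Burago et al. (2010, Proposition 4.4).

Put $m=d_*$. Then $J<m$, and $J$ and $m$ are not both even. Let

$$\mathcal B=SO(m)/\big(SO(J-1)\times SO(2)\times SO(m-J-1)\big).$$

A point of $\mathcal B$ gives an orthogonal decomposition $U\oplus E\oplus U'$ of the range of $A_m$, where $\dim U=J-1$ and $E$ is an oriented plane. We write $P_U,P_E,P_{U'}$ for the corresponding projections.

The traceless self-adjoint operators on $E$ form a complex line bundle $\Lambda$ over $\mathcal B$. In an oriented orthonormal frame, the operator with first row $(s_1,s_2)$ corresponds to $s_1+is_2$. Thus $c_1(\Lambda)=\pm2e(E)$, where $e(E)$ is the Euler class.

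*Step 1: $c_1(\Lambda)^{m-2}\ne0$ in rational cohomology.* This is trivial for $m=2$. For $m\ge3$, the Grassmannian of oriented planes is a smooth quadric in $\mathbb{CP}^{m-1}$. On it, $\pm e(E)$ is the hyperplane class, whose $(m-2)$th power is nonzero.

The manifold $\mathcal B$ fibers over this Grassmannian with fiber $SO(m-2)/(SO(J-1)\times SO(m-J-1))$. Since $J-1$ and $m-J-1$ are not both odd, the fiber is a quotient of compact connected Lie groups of equal rank. Such a quotient has positive Euler characteristic (Hopf and Samelson, 1941). For a bundle whose fiber is a closed manifold of nonzero Euler characteristic, pullback is injective in rational cohomology (Becker and Gottlieb, 1975). The claim follows.

*Step 2: the angle of an accurate projection.* To each point $(U,E,U',S)$ of the unit disc bundle $\mathbb D$ of $\Lambda$, attach

$$C=bA_m+\kappa(P_U+S-P_{U'})\in\mathcal C.$$

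For a rank-$J$ projection $P$, let $\zeta(P)\in\Lambda$ be twice the traceless part of its compression to $E$. Then $|\zeta|\le1$ is the difference between the two eigenvalues of this compression. Put

$$\alpha=\operatorname{tr}P_U(I-P),\qquad\beta=\operatorname{tr}(I-P_U-P_E)P.$$

Since $C\preceq bI+\kappa\{P_U+S-(I-P_U-P_E)\}$,

$$\mathcal E_C(P)\ge\kappa\{\alpha+\beta+|S|-\operatorname{Re}(\zeta\bar S)\}.$$

By counting dimensions, the range of $P$ contains a unit vector orthogonal to $U$. Its squared projection on $E$ is at least $1-\beta$, so the larger eigenvalue of the compression is at least $1-\beta$. Likewise, $U\oplus E$ contains a unit vector in the kernel of $P$, and its squared projection on $E$ is at least $1-\alpha$. So the smaller eigenvalue is at most $\alpha$, and $|\zeta|\ge1-\alpha-\beta$.

Consequently, $\mathcal E_C(P)\le\kappa/2$ implies $|\zeta|\ge1/2$. If also $|S|=1$, it implies $\operatorname{Re}(\zeta\bar S)\ge1/2$.

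*Step 3: vanishing moments.* Let $\chi=\varphi(4\mathcal E_C(\tilde P_N)/\kappa)$, with $\varphi$ as in Section 4.1. Where $\chi>0$, put $\omega=\zeta(\tilde P_N)/|\zeta(\tilde P_N)|$. If $E_C\chi=0$ somewhere on $\mathbb D$, the asserted inequality is trivial there, so assume otherwise.

By continuity in total variation,

$$\mu=\big(E_C[\chi\,\omega^{\otimes j}]\big)_{j=1}^{m-1}$$

is a continuous section of the pullback of $\bigoplus_{j=1}^{m-1}\Lambda^{\otimes j}$ to $\mathbb D$. On $\partial\mathbb D$, Step 2 gives $\operatorname{Re}(\mu_1\bar S)>0$. The straight-line homotopy from $\mu$ to $(S,0,\dots,0)$ therefore has no zero on $\partial\mathbb D$.

Hence the relative Euler class determined by $\mu$ is the Thom class of $\Lambda$ multiplied by

$$e\Big(\bigoplus_{j=2}^{m-1}\Lambda^{\otimes j}\Big)=(m-1)!\,c_1(\Lambda)^{m-2}.$$

This is nonzero by Step 1 and the Thom isomorphism. So $\mu$ vanishes at some point of $\mathbb D$. Let $C$ be the covariance operator attached to that point.

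*Step 4: the probability bound.* Let $\mathcal A$ be the set of rank-$J$ projections within $\rho$ of $P$ whose excess is at most $\kappa/4$. We may assume it is nonempty. Let $\omega_0$ be the value of $\zeta/|\zeta|$ at one of its elements, and consider the Fejér kernel

$$\Psi(\omega)=\Big|\frac1m\sum_{j=0}^{m-1}(\omega\bar\omega_0)^j\Big|^2.$$

Since $\mu=0$, we have $E_C[\chi\Psi(\omega)]=E_C\chi/m\le1/m$.

The map $\zeta$ is $\sqrt2$-Lipschitz, and $|\zeta|\ge1/2$ on $\mathcal A$. So $\tilde P_N\in\mathcal A$ implies $\chi=1$ and $|\omega-\omega_0|\le4\sqrt2\rho$. Using $1-\operatorname{Re}z^j\le j^2|z-1|^2/2$ for $|z|=1$, we obtain on this event

$$\Psi(\omega)\ge1-\frac{m^2}{12}|\omega-\omega_0|^2\ge1-3m^2\rho^2.$$

Therefore $\mathbb P_C(\tilde P_N\in\mathcal A)\le1/m+3m^2\rho^2$.

Finally, an estimator with an $L$-branch expansion at rate $\rho_N\to0$ lies in a union of $L$ balls of radius $\sqrt{\rho_N}$, with probability tending to one uniformly. If its excess error also tends to zero, the bound just proved gives $1\le L/d_*$. ∎

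## References

Anderson, T.W., 1963. Asymptotic theory for principal component analysis. Ann. Math. Statist. 34, 122–148.

Becker, J.C., Gottlieb, D.H., 1975. The transfer map and fiber bundles. Topology 14, 1–12.

Burago, D., Ivanov, S., Tabachnikov, S., 2010. Topological aspects of the Dvoretzky theorem. J. Topol. Anal. 2, 453–467. arXiv:0907.5041.

Chase, Z., Moran, S., Yehudayoff, A., 2023. Replicability and stability in learning. arXiv:2304.03757.

Cheeger, J., Kleiner, B., 2013. Realization of metric spaces as inverse limits, and bilipschitz embedding in $L_1$. Geom. Funct. Anal. 23, 96–133.

Chen, M., Bastan, A., Pavan, A., Vinodchandran, N.V., 2026. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532.

Dauxois, J., Pousse, A., Romain, Y., 1982. Asymptotic theory for the principal component analysis of a vector random function. J. Multivariate Anal. 12, 136–154.

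Dixon, P., Pavan, A., Vander Woude, J., Vinodchandran, N.V., 2023. List and certificate complexities in replicable learning. arXiv:2304.02240.

Ellis, S.P., 2013. Singularity of data analytic operations. arXiv:1307.7624.

Hall, P., Hosseini-Nasab, M., 2006. On properties of functional principal components analysis. J. R. Stat. Soc. B 68, 109–126.

Hopf, H., Samelson, H., 1941. Ein Satz über die Wirkungsräume geschlossener Liescher Gruppen. Comment. Math. Helv. 13, 240–251.

Jirak, M., Wahl, M., 2023. Relative perturbation bounds with applications to empirical covariance operators. Adv. Math. 412, 108808.

Koltchinskii, V., Lounici, K., 2017. Normal approximation and concentration of spectral projectors of sample covariance. Ann. Statist. 45, 121–157.

Milman, V.D., 1988. A few observations on the connections between local theory and some other fields. Lecture Notes in Math. 1317, 283–289.

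Nash, J., 1954. $C^1$ isometric imbeddings. Ann. of Math. 60, 383–396.

Ostrand, P.A., 1965. Dimension of metric spaces and Hilbert's problem 13. Bull. Amer. Math. Soc. 71, 619–622.

Paindaveine, D., Remy, J., Verdebout, T., 2020. Testing for principal component directions under weak identifiability. Ann. Statist. 48, 324–345.

Petrovich, J., Reimherr, M., 2017. Asymptotic properties of principal component projections with repeated eigenvalues. Statist. Probab. Lett. 130, 42–48.

Reimherr, M., 2015. Functional regression with repeated eigenvalues. Statist. Probab. Lett. 107, 62–70.

Reiß, M., Wahl, M., 2020. Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist. 48, 1098–1123.

Shannon, C.E., 1949. Communication in the presence of noise. Proc. IRE 37, 10–21.
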